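# Overcomplete Dictionary Construction for Every Coefficient Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** In dictionary learning, one observes $n$ random combinations of $r$ unknown atoms in $\mathbb R^d$ and must find the atoms. Au-Yeung and Zanotti proposed a data generating process under which clustering alone does this, and left open which other processes share the property. We answer this question for highly overcomplete dictionaries with independent, identically distributed coefficients, throughout the range $n\le r^2/d$. To every coefficient distribution with finite variance we attach an explicit number $n_*$. A single polynomial-time clustering procedure, which is not told the distribution, nearly recovers all the atoms from $n_*$ signals. Conversely, for every symmetric distribution and in the presence of white noise, no low-degree polynomial can estimate even one atom from fewer signals. Both statements hold up to polylogarithmic factors in the sample size and the noise level.

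**Keywords** Dictionary learning · Clustering · Sample complexity · Low-degree polynomials

## 1 Introduction and Motivation

A dictionary is a collection of prototypical signals, called atoms, from which the members of a large data set can be assembled. It is usually learned by alternating between an update of the coefficients and an update of the atoms. A simpler idea is to collect the signals that share an atom and read the atom off that cluster. How well this works depends strongly on the distribution of the coefficients.

**Example 1** How tall must a spike be? Let there be $r=d^2$ random atoms in $\mathbb R^d$. Suppose that a signal has on average $s=d^{0.8}$ coefficients equal to $\pm1$ and one equal to $\pm d^{\gamma}$, and carries white noise of comparable total energy. The correlation threshold of Au-Yeung and Zanotti (2020) asks the spike to outweigh all the other coefficients together, which means $\gamma\ge0.4$. Our results reveal three phases below that value.

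- If $\gamma>0.3$, about $r$ signals suffice.
- If $0.15<\gamma<0.3$, about $rd^{0.6-2\gamma}$ signals suffice, and low-degree methods need that many.
- If $\gamma<0.15$, low-degree methods need at least about $r^2/d$ signals.

**Dictionary learning.** Formally, we observe $n$ independent copies of
$$y=Dx+g=\sum_{j=1}^r x_ja_j+g,$$
where $a_1,\dots,a_r$ are the columns of an unknown matrix $D\in\mathbb R^{d\times r}$ and $g$ is noise. Au-Yeung and Zanotti give a guarantee for clustering with $O(r^2\log r)$ signals, compare it with a coupon collector bound of order $r\log r$, and propose the study of other data generating processes. We ask for a classification. For which coefficient distributions does clustering succeed with far fewer than $r^2$ signals, and can another efficient method succeed where clustering fails?

The answer is given by one quantity. For a background level $\sigma>0$, put
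$$\Psi_\sigma(b)=E\left[\min\left\{\frac{b^2x_1^2}{d\sigma^4},\,1\right\};\ |x_1|>b\right],\qquad n_*(\sigma)=\sup_{\sigma\le b\le\sigma d^{1/4}}\frac1{\Psi_\sigma(b)}.\tag{1}$$
The value $n_*(\sigma)=\infty$ is allowed.

### 1.1 Main Contributions

(1) We give one clustering procedure that works for every coefficient distribution. If $n_*\le r^2/d$, it nearly recovers all the atoms, and finds their number, from about $n_*$ signals. It needs no sparsity, no dominant coefficient, no regularity of the tails, and no moment beyond the second. See Theorem 1.

(2) We prove a matching lower bound separately for each symmetric distribution. Below $\min\{n_*,r^2/d\}$ noisy signals, a low-degree polynomial cannot estimate one atom, even when it is given all the others. See Theorem 2. In this range, clustering is therefore as powerful as any low-degree method (Corollary 1).

(3) We evaluate $n_*$ for several processes. For the spiked model of Example 1, this gives the phase diagram.

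### 1.2 Model Assumptions

Fix $\varepsilon>0$. The integer $L$ below collects all logarithmic losses, and the main case is $L=\lceil\log^2r\rceil$.

(M1) The coefficients $x_1,\dots,x_r$ are independent and identically distributed, with mean zero and finite variance $v>0$. Their distribution may depend on $d$ and $r$. The noise $g$ is an independent centered Gaussian vector with any covariance, possibly zero. We are given a number $\rho$ with $\|\operatorname{Cov}(y)\|\le\rho^2$.

(M2) The atoms have length one. Every submatrix $D_S$ with $|S|\le d$ columns satisfies $\|D_S^TD_S-I\|\le L\sqrt{|S|/d}$.

(M3) We have $r\ge d^{1+\varepsilon}$ and $\log^2r\le L\le d^{1/50}$.

A matrix with independent uniform entries $\pm d^{-1/2}$ satisfies (M2) with probability tending to one. This follows from Vershynin (2012, Theorem 5.39) and a union bound over $S$.

Taking a trace, and splitting $D$ into groups of $d$ columns, gives
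$$vr/d\le\|\operatorname{Cov}(y)\|\le4Lvr/d+\|\operatorname{Cov}(g)\|.\tag{2}$$
Unless the noise dominates, the relevant background level is thus $\sqrt{vr/d}$. Since $\Psi_\sigma(\sigma)\le v/(d\sigma^2)$, we always have $n_*(\sigma)\ge r$ for $\sigma\ge\rho$.

### 1.3 Related Work

Provable clustering for overcomplete dictionaries begins with Agarwal et al. (2014, 2017) and Arora et al. (2014). These papers, like Arora et al. (2015), treat signals with at most about $\sqrt d$ nonzero coefficients of comparable size. Barak et al. (2015) and Novikov and White (2023) go beyond that sparsity by estimating higher moments, at the price of larger samples. Assumption (M2) is of the kind used by Novikov and White. It is stronger than the coherence assumption of Au-Yeung and Zanotti, who also fix the support size where we take independent coefficients.

For square dictionaries, Anderson et al. (2015) allow heavy-tailed coefficients. Auddy and Yuan (2023) find a low-degree threshold of about $d^2$ samples over a class with more than eight moments. These results concern classes of distributions. We know of no earlier result that matches upper and lower bounds for an overcomplete dictionary distribution by distribution.

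Several of our ingredients are borrowed. Selecting correlated signals and averaging them is the basic step in Schnass (2018), and Christie et al. (2026) iterate it for a single atom. Tuples of signals are used to isolate an atom in Arora et al. (2014). We also use the median of means (see Lugosi and Mendelson 2019) and the truncation argument of Fuk and Nagaev (1971). The view that an iteration halts at its worst bottleneck is familiar from state evolution (Kabashima et al. 2016). Our lower bound rests on the cumulant inequality of Schramm and Wein (2022). Even et al. (2024) apply that inequality to Gaussian mixtures, where the height $d^{1/4}$ also appears.

## 2 Initializing Dictionaries by Growing Clusters

The procedure starts with a few signals that have a very large coefficient on the same atom. They give a crude score, which detects somewhat smaller coefficients on that atom. The resulting cluster gives a better score, and so on. The procedure treats each atom separately and never solves a sparse coding problem.

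Divide the data by $\rho$. In this section and in Sects. 4–6 we take $\rho=1$, and set
$$\sigma=L^{20},\qquad R=L^7\sqrt d,\qquad\kappa=\lceil4+4/\varepsilon\rceil,\qquad m=\lfloor n/(2L^9)\rfloor .$$
The *levels* are the numbers $L^{12},L^{18},L^{24},\dots$ that do not exceed $d$. Set aside the following disjoint sets of signals: $L^3m$ *seeds*, $L$ *blocks* of $m$ signals for each level, and $L^9m$ *test signals*.

**Algorithm 1** (GROW) The input is a family of vectors $u_1,\dots,u_k$ and a level $h$.

1. Put $\lambda=L^{13}h$ and $\chi(t)=\min\{1,|t/\lambda|^L\}$. Let $f(y)$ be a median of $\langle u_1,y\rangle,\dots,\langle u_k,y\rangle$.
2. In each block of level $h$, form the cluster $\mathcal C=\{y:\|y\|\le R,\ |f(y)|>\lambda/2\}$ and compute
$$u=\frac{\sum_{y\in\mathcal C}\chi(f(y))\,f(y)\,y}{\sum_{y\in\mathcal C}\chi(f(y))\,f(y)^2}.$$
Take $u=0$ if the cluster is empty.
3. Return these $L$ vectors.

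**Algorithm 2** (Dictionary construction)

1. Start a list with all nonzero seeds, normalized to length one.
2. Consider every choice of $k_0=5\kappa^2$ seeds $y_l$, nonzero integers $\beta_l\in[-R,R]$, and a level $h_0$. Starting from the family $(y_l/\beta_l)$, apply GROW successively at the levels $h_0,h_0/L^6,\dots,L^{12}$. Add the nonzero final vectors, normalized, to the list.
3. Put $\bar y=Ry/\max\{R,\|y\|\}$ and $G(t)=\min\{|t/\sigma|^L,|t/\sigma|^{2+1/L}\}$. For each $u$ in the list, let $\widehat F(u)$ be the average of $G(\langle u,\bar y\rangle)$ over the test signals.
4. Keep those $u$ with $\widehat F(u)\ge(1-\frac14L^{-3})\max\widehat F$. Return a maximal subfamily whose pairwise inner products are less than $1/2$ in absolute value.

Besides the data, the procedure uses only $\rho$, $L$ and $\varepsilon$.

## 3 Data Generating Processes

We first explain (1) informally. Suppose that we know the coefficients of an atom in some signals, and that their squares add up to $\mathcal E$. Regression then estimates the atom with an error of length about $\sigma\sqrt{d/\mathcal E}$. Correlating this estimate with a new signal reads its coefficient with an error of about $\sigma^2\sqrt{d/\mathcal E}$.

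To read coefficients of height $b$, we therefore need the energy $\mathcal E\approx d\sigma^4/b^2$. The cluster can grow past height $b$ if the coefficients above $b$ supply this energy, and $\Psi_\sigma(b)$ is the share that an average signal supplies. At $b=\sigma d^{1/4}$ a single coefficient is enough, so the process can start. At $b=\sigma$ the atom comes into view. The number $n_*$ measures the worst bottleneck in between.

In the following examples the signs are symmetric and $vr\asymp s$. We evaluate (1) at the background level $\sigma^2=s/d$, and write $b_*=\sigma d^{1/4}=\sqrt s/d^{1/4}$. Thus $d\sigma^4=b_*^4$.

**Example 2** (Flat coefficients) Let $|x_1|=1$ with probability $s/r$, where $s\ge1$, and let $x_1=0$ otherwise. If $s<\sqrt d$, then $b_*<1$, the worst height is $b=\sigma$, and $n_*=r$. If $s\ge\sqrt d$, then $\Psi_\sigma(b_*)=0$ and $n_*=\infty$. This is the familiar square-root barrier.

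**Example 3** (Spiked coefficients) Let $\sqrt d<s<d$ and $1<\beta\le\sqrt s$. Let $|x_1|$ equal $1$ with probability $s/r$, equal $\beta$ with probability $1/r$, and vanish otherwise. The minimum of $\Psi_\sigma$ on $[\sigma,1)$ has order $1/r$. On $[1,b_*]$ we have
$$\Psi_\sigma(b)=r^{-1}\min\{b^2\beta^2/b_*^4,1\}\,\mathbf 1\{\beta>b\}.$$
This gives the following table.

| Height of the spike | Order of $n_*$ | Worst height $b$ |
|---|---|---|
| $\beta\le\sqrt s/d^{1/4}$ | $\infty$ | $b_*$ |
| $\sqrt s/d^{1/4}<\beta<s/\sqrt d$ | $rs^2/(d\beta^2)$ | $1$ |
| $\beta\ge s/\sqrt d$ | $r$ | $\sigma$ |

In the middle phase, the obstruction lies strictly inside the range of heights. Signals that share a spike are easy to match, but about $r$ signals do not yield enough energy to expose the small coefficients.

**Example 4** (Power laws) Let $\sqrt d<s<d$ and $\nu>2$. Let $P(|x_1|>t)=(s/r)t^{-\nu}$ for $t\ge1$, with the remaining mass at zero. Then $\Psi_\sigma(b)\asymp(s/r)b^{4-\nu}/b_*^4$ on $[1,b_*]$, and $n_*\asymp r(1+b_*^\nu/s)$.

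Away from the phase boundaries and the ends of the stated ranges of $s$, a polylogarithmic change of $\sigma$ changes these values by polylogarithmic factors only.

## 4 Probabilistic Bounds

From now on $d$ is large in terms of $\varepsilon$, and the constants $c,C$ depend at most on $\varepsilon$. An event is *negligible* if its probability is at most $e^{-cL}$. By (M3), a union of $r^C$ negligible events is negligible.

Write $z_j=y-x_ja_j$. This vector is independent of $x_j$, and its covariance is at most $I$. By (2) and (M3),
$$v\le d/r,\qquad v^\kappa\le r^{-4}.\tag{3}$$
By (M2), the coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is at most $2L/\sqrt d$.

**Lemma 1** *Let $Z=Z_0+\sum_{i\ge1}Z_i$ be a finite sum of independent centered variables, with $Z_0$ Gaussian and $\operatorname{Var}Z\le h^2$. Outside a negligible event,*
$$|Z|\le L\max\Big\{h,\ \max_{i\ge1}|Z_i|\Big\}.$$

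*Proof* Take $h=1$ and let $t\ge1$. The variable $Z_i\mathbf 1\{Z_i\le t\}$ has nonpositive mean, and $e^u\le1+u+u^2$ for $u\le1$. Hence
$$E\exp\Big(t^{-1}\Big(Z_0+\sum_iZ_i\mathbf 1\{Z_i\le t\}\Big)\Big)\le e .$$
Applying this also to $-Z$ gives $P(|Z|>Lt/2,\ \max_{i\ge1}|Z_i|\le t)\le2e^{1-L/2}$. Take a union over $t=1,2,4,\dots,2^L$. Finally, $P(\max_{i\ge1}|Z_i|>2^L)\le4^{-L}$ by Chebyshev's inequality. □

**Lemma 2** *Outside a negligible event, $\|x\|_\infty\le2\max\{R,\|y\|\}$, and if $\|y\|\le R$, then $|\langle a_j,y\rangle-x_j|\le4L^9$ for all $j$.*

*Proof* Lemma 1, applied to each $\langle a_j,z_j\rangle$, gives
$$|\langle a_j,y\rangle-x_j|\le L\max\{1,\mu\|x\|_\infty\}.$$
Since $L\mu\le1/4$, we get $\|x\|_\infty\le\|y\|+L+\|x\|_\infty/4$. This proves the first claim. The second follows because $2RL\mu\le4L^9$. □

We also need two deterministic consequences of (M2).

**Lemma 3** *(a) If $\|u\|\le1$ and $t\ge L$, then the entries of $D^Tu$ that exceed $t/\sqrt d$ in absolute value have sum of squares at most $1+L^2/t$.*

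*(b) Let $\xi\in\mathbb R^r$ be supported on a set $H$ with $|H|\le d/2$. The entries of $D^TD\xi-\xi$ that exceed $2L\|\xi\|/\sqrt d$ in absolute value form a vector of length at most $L\sqrt{2|H|/d}\,\|\xi\|$.*

*Proof* (a) If $S$ indexes at most $d$ of these entries, then
$$|S|t^2/d\le\|D_S^Tu\|^2\le1+L\sqrt{|S|/d}\le2L.$$
Thus $|S|\le2Ld/t^2<d$. We may therefore take $S$ to index all the entries, and the middle inequality gives the claim.

(b) Assume $\xi\ne0$. By (M2) for $S\cup H$, the entries in any set $S$ with $|S|\le|H|$ form a vector of length at most $L\sqrt{2|H|/d}\,\|\xi\|$. So fewer than $|H|$ entries exceed the threshold, and the bound applies to them. □

## 5 Correlation Threshold

Fix an atom, say $a=a_1$. An early estimate of $a$ has an error much longer than $a$ itself. It may also correlate strongly with other atoms, because its cluster contains other large coefficients. The median removes correlations that occur in only a few blocks. The next definition records the ones that persist.

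**Definition 1** Let $h\ge1$, $0\le\eta\le1$ and $k\le L$. A family $u_1,\dots,u_k$ is an *$(h,\eta)$-sketch* of $a$ if there are a set $I$ of at least $3k/4$ indices and a vector $w\in[0,\infty)^r$ with $\|w\|\le1/h$ such that:

(i) for $l\in I$, we can write $u_l=\gamma_la+e_l$ with $|\gamma_l-1|\le\eta$ and $\|e_l\|\le h$;

(ii) for each atom $a_i$, the bound $|\langle e_l,a_i\rangle|\le\max\{Lh/\sqrt d,\ w_i\}$ fails for at most $k/(5\kappa)$ indices $l\in I$.

**Proposition 1** *Let $f$ be the median score of a fixed $(h,\eta)$-sketch. Outside an event of probability at most $r^{-3}$, a signal with $\|y\|\le R$ satisfies $\|x\|_\infty\le2R$ and*
$$|f(y)-x_1|\le\eta|x_1|+L^{10}h+W,\qquad\text{where } W=L\max_iw_i|x_i|.\tag{4}$$

*Proof* Call $i$ *dangerous* if, for some $l\in I$, both $|\langle e_l,a_i\rangle|>Lh/\sqrt d$ and $|\langle e_l,a_i\rangle x_i|>2L^8h$. These events are independent for different $i$. By Chebyshev's inequality and Lemma 3(a), their probabilities add up to at most
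$$k\cdot\frac{2Lh^2v}{4L^{16}h^2}\le v.$$
So there are fewer than $\kappa$ dangerous indices, except with probability $v^\kappa\le r^{-4}$.

Assume this, together with the conclusion of Lemma 2 and that of Lemma 1 for every $\langle e_l,y\rangle$. Remove from $I$ each $l$ for which the bound in (ii) fails at a dangerous index. At least $3k/4-k/5>k/2$ indices remain.

For a remaining $l$ and any $i$, we have $|\langle e_l,a_i\rangle x_i|\le\max\{2L^8h,w_i|x_i|\}$, because $|x_i|\le2R$. Lemma 1 now gives $|\langle e_l,y\rangle|\le2L^9h+W$. Lemma 2 gives $|\gamma_l\langle a,y\rangle-x_1|\le\eta|x_1|+8L^9$. Thus more than half of the numbers $\langle u_l,y\rangle$ obey the bound in (4), and so does their median. □

The threshold $\lambda=L^{13}h$ in Algorithm 1 is $L^3$ times the additive error $L^{10}h$ in (4).

## 6 Proof of the Main Theorem

**Theorem 1** *Assume (M1)–(M3), and let $d$ be sufficiently large in terms of $\varepsilon$. Suppose that*
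$$L^{10}\,n_*(L^{20}\rho)\le n\le r^2/d .$$
*With probability $1-O(r^{-2})$, Algorithm 2 returns exactly $r$ unit vectors, and they can be numbered so that*
$$\min_{\pm}\|\widehat a_j\pm a_j\|\le1/L\qquad\text{for all }j.$$
*For fixed $\varepsilon$, the number of arithmetic operations is polynomial in $n$. None of the constants depends on the coefficient distribution.*

With $\rho=1$, the hypothesis gives $m\le r^2/d$ and
$$m\Psi_\sigma(b)\ge2\qquad\text{for all }b\in[\sigma,\sigma d^{1/4}].\tag{5}$$

**Plan of the Proof** Proposition 2 shows that GROW improves a sketch whenever its blocks carry enough energy. Proposition 3 builds a first sketch from the seeds and uses (5) to supply energy at every level. The list then contains an approximation of every atom. Proposition 4 shows that the final test removes everything else.

The main difficulty is that a rare, huge coefficient on another atom can pull a signal into the cluster. We have no tail bound to rule this out. We therefore cut the distribution at a quantile that the seeds reach but a single block rarely exceeds.

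**Definition 2** Let $B=\inf\{t\ge0:P(|x_1|>t)\le1/(L^2m)\}$. For a level $h$, with $\lambda$ and $\chi$ as in Algorithm 1, the *energy of a block* is
$$\mathcal E=m\,E[x_1^2\chi(x_1);\ |x_1|\le B].$$

By this definition, and by (5) at $b=\sigma d^{1/4}$,
$$P(|x_1|>B)\le\frac1{L^2m}\le P(|x_1|\ge B),\qquad B\ge\sigma d^{1/4}.\tag{6}$$

**Proposition 2** *Let $h$ be a level and put $h'=h/L^6$. Suppose that $B\le R/2$ and $\mathcal E\ge\max\{L^{30}d/h^2,\ LB^2\}$. Apply GROW to a fixed $(h,\eta)$-sketch of $a$ with $\eta\le L^{-2}$. Outside a negligible event, the output is an $(h',\eta+CL^{-3})$-sketch of $a$. If also $\mathcal E\ge L^{30}d$, then one of the normalized outputs is within $L^{-3}$ of $a$.*

*Proof* We study one block. Say that an event is *likely* if it fails with probability $O(1/L)$.

Call a signal *exceptional* if it lies in the event excluded by Proposition 1, or if $|x_1|>B$. By (6) and $m\le r^2$, it is likely that the block has no exceptional signal. We omit exceptional signals from the cluster in the analysis. The contributions of different signals remain independent.

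*Step 1: two kinds of members.* Call a member of the cluster *true* if $W\le L^{-3}\max\{\lambda,|x_1|\}$, and put $J=1$ in this case. From (4) and $|f|>\lambda/2$, a true member satisfies
$$|x_1|\ge\lambda/3,\qquad|f/x_1-1|\le\eta+6L^{-3}\le2L^{-2}.\tag{7}$$
In particular, $\chi(f)/\chi(x_1)=1+O(1/L)$.

Call the other members *intruders*, and let $J$ be the first index attaining the maximum in $W$. Then $J\ne1$, since $Lw_1\le L^{-3}$. Moreover, $w_J|x_J|>\lambda/L^4$, and (4) gives $|f|\le2L^3W$.

In both cases the weight $\phi=\chi(f)f$ satisfies $|\phi|\le\varphi_J(x_J)$, where
$$\varphi_1(t)=4|t|\chi(t)\,\mathbf 1\{\lambda/3\le|t|\le B\},$$
$$\varphi_j(t)=2L^4w_j|t|\,\mathbf 1\{w_j|t|>\lambda/L^4,\ |t|\le2R\}\qquad(j\ne1).$$
For $j\ne1$, the function $\varphi_j$ vanishes on $[-\lambda,\lambda]$, and its nonzero values exceed $\lambda$.

Put $\mathcal E_+=mE[x_1^2;\lambda<|x_1|\le2R]$. By (6), $h\ge L^{12}$, and the assumption on $\mathcal E$,
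$$\mathcal E_+\le\mathcal E+R^2\le2L^{-16}h^2\mathcal E.\tag{8}$$
Since $\|w\|\le1/h$, it follows that
$$m\sum_{j\ne1}E\varphi_j(x_j)^2\le8L^{-8}\mathcal E,\qquad m\sum_jE\varphi_j(x_j)^2\le C\mathcal E,\qquad m\sum_jE\varphi_j(x_j)\le\frac{C\mathcal E}{\lambda}.\tag{9}$$

*Step 2: the component along $a$.* Let $V=\sum\chi(f)f^2$ be the denominator in Algorithm 1. A nonexceptional signal is a true member if
$$2\lambda/3\le|x_1|\le B,\qquad\|z_1\|\le R/2,\qquad\max_{i\ne1}w_i|x_i|\le\lambda/L^4 .$$
The last two conditions are independent of $x_1$, and they hold with probability $1-o(1)$ by Chebyshev's inequality. The values $|x_1|<2\lambda/3$ contribute at most $m(2/3)^L=o(1)$ to $\mathcal E$.

Hence the sum of $x_1^2\chi(x_1)$ over the signals satisfying all three conditions has mean at least $\mathcal E/2$. Its variance is at most $B^2\mathcal E\le\mathcal E^2/L$. By (7), it is likely that $V\ge\mathcal E/8$.

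An intruder contributes at most $\varphi_J(x_J)^2$ to $V$. By (9), it is likely that the intruders together contribute at most $L^{-3}\mathcal E$. On these events, (7) shows that
$$\gamma=\frac1V\sum_{\text{true}}\phi\,x_1\qquad\text{satisfies}\qquad|\gamma-1|\le\eta+CL^{-3}.$$
The output of the block is $u=\gamma a+e$, where $e=\Theta/V$ and
$$\Theta=D\xi+\zeta,\qquad\xi_j=\sum_{\text{intruders with }J=j}\phi\,x_j,\qquad\zeta=\sum_{\text{members}}\phi\,z_J .$$

*Step 3: the length of the error.* For a unit vector $u'$, the independence of $x_j$ and $z_j$ gives
$$E[\varphi_j(x_j)|\langle u',z_j\rangle|]\le E\varphi_j(x_j).$$
Write $\bar\xi=E\xi$, and note that $|\bar\xi_j|\le2L^4w_j\mathcal E_+$. Using (8) and (9), we obtain
$$\|E\zeta\|\le C\mathcal E/\lambda,\qquad\|\bar\xi\|\le2L^4\mathcal E_+/h\le4L^{-6}h'\mathcal E.\tag{10}$$
The vector $\bar\xi$ is supported on $H=\{j:w_j>\lambda/(2L^4R)\}$, and
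$$|H|\le4d/(L^4h^4).\tag{11}$$
Thus $\|D\bar\xi\|\le2\|\bar\xi\|$ by (M2).

Each member contributes a vector of length at most $2R|\phi|$ to $\Theta$. So $E\|\Theta-E\Theta\|^2\le CR^2\mathcal E$, and it is likely that
$$\|e\|\le8\left(\frac{LR}{\sqrt{\mathcal E}}+\frac C\lambda+\frac{4L^4\mathcal E_+}{h\mathcal E}\right).\tag{12}$$
The right side is $O(h'/L)$, which is less than $h'$. If $\mathcal E\ge L^{30}d$, then $\mathcal E_+\le2\mathcal E$ and the right side is $O(L^{-7})$.

*Step 4: the correlation with each atom.* Fix $i$. The variable $\langle\Theta,a_i\rangle-\xi_i$ is a sum of independent contributions. That of a member is at most
$$\varphi_J(x_J)\big(|\langle z_J,a_i\rangle|+2R\mu\big)$$
in absolute value. Since $2R\mu\le4L^8$, (9) bounds the variance of the sum by $CL^{16}\mathcal E$. It is therefore likely that the sum is within $L^9\sqrt{\mathcal E}\le\mathcal Eh'/\sqrt d$ of its mean
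$$M_i=\langle E\zeta,a_i\rangle+(D^TD\bar\xi-\bar\xi)_i .$$
Apply Lemma 3(a) with $t=L$ to the first term, and Lemma 3(b) to the second. By (10) and (11), there is a deterministic vector $w''\ge0$ with
$$|M_i|\le\mathcal E\left(\frac{2h'}{\sqrt d}+w_i''\right)\ \text{ for all }i,\qquad\|w''\|\le\frac{C\sqrt L}{\lambda}+\frac{Ch'}{h^2}\le\frac1h .$$

It remains to bound $\xi_i$. By (6), it is likely that no signal in the block has $|x_i|>B$. In that case
$$|\xi_i|\le2L^4w_i\sum_{\text{block}}x_i^2\,\mathbf 1\{\lambda<|x_i|\le B\}.$$
The right side has mean at most $2L^4w_i\mathcal E$. So it is likely that $|\xi_i|\le L^5w_i\mathcal E$.

When these events and $V\ge\mathcal E/8$ hold, we have
$$|\langle e,a_i\rangle|\le\max\{Lh'/\sqrt d,\ w_i'\},\qquad\text{where }w'=16(L^5w+w'').$$
The vector $w'$ is the same for all blocks, and $\|w'\|\le32L^5/h\le1/h'$.

*Step 5: combining the blocks.* For each block we have one likely event from Steps 1–3, and one from Step 4 for each $i$. The blocks are independent. The probability that a given one of these $r+1$ events fails in more than $L/(5\kappa)$ blocks is at most $2^L(C/L)^{L/(5\kappa)}$, which is negligible. Let $I$ consist of the blocks in which the event from Steps 1–3 holds. Definition 1 is then satisfied. The last assertion follows from the bound $O(L^{-7})$ in (12). □

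**Proposition 3** *With probability $1-O(r^{-3})$, the list in Algorithm 2 contains a vector within $L^{-3}$ of $a$ or $-a$.*

*Proof* By (6), a seed satisfies $|x_1|\ge B$ and $\|z_1\|\le2\sqrt d$ with probability at least $3/(4L^2m)$. Outside a negligible event, there are at least $k_0$ such seeds, and every seed satisfies Lemma 2. Take the first $k_0$ such seeds.

For $i\ne1$, each of them has $|x_i|>1$ with probability at most $4v/3$, independently of the others. By (3) and a union bound, with probability $1-O(r^{-3})$ no index $i\ne1$ has $|x_i|>1$ in more than $\kappa$ of them.

If one of these seeds has $|x_1|>R/2$, then its normalization is within $O(L^{-7})$ of $\pm a$, and we are done. Otherwise $B\le R/2$, and all of them have length at most $R$. Let $h_0$ be the least number among $L^{12},L^{18},\dots$ that is at least $L^9\sqrt d/B$. Using $B\le R/2$ and (6), we find
$$h_0\le L^{19}\sqrt d/B\le d^{1/4}/L.\tag{13}$$
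In particular, $h_0$ is a level.

Divide each chosen seed by the integer $\beta$ nearest to its coefficient $x_1$. The result is $\gamma a+e$, with $|\gamma-1|\le1/B\le L^{-3}$ and $\|e\|=\|z_1\|/|\beta|\le h_0$. If $i=1$ or $|x_i|\le1$, then Lemma 2 gives
$$|\langle z_1,a_i\rangle|\le4L^9+1+\mu R/2\le6L^9,$$
and so $|\langle e,a_i\rangle|\le Lh_0/\sqrt d$. Since $k_0/(5\kappa)=\kappa$, these vectors form an $(h_0,L^{-3})$-sketch with $w=0$. Algorithm 2 tries this family, and the family is independent of the blocks.

Now let $h\le h_0$ be a level. By (13), $\lambda=L^{13}h$ lies in $[\sigma,\sigma d^{1/4}]$. From (5) and (6),
$$2\le m\Psi_\sigma(\lambda)\le mP(|x_1|>B)+\frac{\lambda^2\mathcal E}{d\sigma^4}\le1+\frac{\lambda^2\mathcal E}{d\sigma^4}.$$
Hence $\mathcal E\ge L^{54}d/h^2$, which is at least $L^{16}B^2$ by (13). Thus Proposition 2 applies at every level in turn. There are at most $\log d\le\sqrt L$ levels, so $\eta$ stays below $L^{-2}$. At the last level, $h=L^{12}$ and $\mathcal E\ge L^{30}d$. The last assertion of Proposition 2 completes the proof. □

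The list also contains false candidates, such as combinations of atoms. The exponent $2+1/L$ in $G$ removes them. It is large enough to penalize a combination, and close enough to $2$ that the energy in (5) controls the sampling error. We will use
$$G(\alpha t)\le\alpha^{2+1/L}G(t)\quad(0\le\alpha\le1),\qquad G(\alpha t)\le\alpha^LG(t)\quad(\alpha\ge1).\tag{14}$$

Put $F(u)=EG(\langle u,\bar y\rangle)$ and $F_*=EG(\min\{|x_1|,R\})$. By (M3), $\sigma\le R\le\sigma\sqrt d$, and $G(t)\le2t^2/\sigma^2$ for $|t|\le R$. Therefore
$$F_*\ge\frac{R^2}{\sigma^2}\Psi_\sigma(\sigma)\ge\frac{2R^2}{m\sigma^2},\qquad0\le G(\langle u,\bar y\rangle)\le mF_*\quad\text{for }\|u\|=1.\tag{15}$$

**Proposition 4** *For every unit vector $u$,*
$$F(u)\le\Big(\max_j|\langle u,a_j\rangle|^{1/L}+CL^{-4}\Big)F_*.$$
*If $u$ is within $L^{-3}$ of some $\pm a_j$, then $F(u)\ge(1-CL^{-4})F_*$.*

*Proof* By (15), negligible events contribute $o(L^{-4})F_*$ to $F(u)$. The same is true of arguments $|t|\le\sigma/2$ of $G$, since there $G(t)\le2^{-L}$. We may therefore assume the conclusion of Lemma 2, and that of Lemma 1 for $\langle u,y\rangle$ and for all $\langle u,z_j\rangle$.

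Write $\bar x_j=Rx_j/\max\{R,\|y\|\}$, so that $|\bar x_j|\le\min\{|x_j|,2R\}$. The event $\|z_j\|\le L^{-5}R$ is independent of $x_j$ and has probability at least $1-L^{-4}$. On this event,
$$|\bar x_j|=(1+O(L^{-5}))\min\{|x_j|,R\}.\tag{16}$$
Off it, we still have $G(\bar x_j)\le5G(\min\{|x_j|,R\})$. By (14), the expectation of $G(\bar x_j)$ over the event of Lemma 2 is at most $(1+CL^{-4})F_*$.

Let $\alpha_j=|\langle u,a_j\rangle|$, and call $j$ a *jump* if $\alpha_j|\bar x_j|>L^{14}$. Every jump lies in $H=\{j:\alpha_j>L^7/(2\sqrt d)\}$. By Lemma 3(a),
$$\sum_{j\in H}\alpha_j^2\le1+2L^{-5}.$$
If there is no jump, then $|\langle u,\bar y\rangle|\le L^{15}<\sigma/2$.

If $j$ is the only jump, then $|\langle u,\bar y\rangle|\le\alpha_j|\bar x_j|+L^{-5}\sigma$. When the left side exceeds $\sigma/2$, it is at most $(1+3L^{-5})\alpha_j|\bar x_j|$. By (14), these cases contribute at most
$$(1+CL^{-4})F_*\sum_{j\in H}\alpha_j^{2+1/L}\le\Big(\max_j\alpha_j^{1/L}+CL^{-4}\Big)F_* .$$

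If there are several jumps and $j$ is the largest, then $|\langle u,\bar y\rangle|\le L\alpha_j|x_j|$. By independence, these cases contribute at most
$$\frac{2L^2}{\sigma^2}\sum_{i,j\in H,\ i\ne j}\alpha_j^2v\;P(\alpha_i|x_i|>L^{14})\le\frac{8L^{-26}v^2}{\sigma^2}.$$
This is less than $L^{-4}F_*$ by (15), because $mv^2\le d$. The upper bound follows.

For the lower bound, we have $\alpha_j\ge1-L^{-6}$. With probability at least $1-2L^{-4}$, independently of $x_j$, both $\|z_j\|\le L^{-5}R$ and $|\langle u,z_j\rangle|\le L^2$ hold. If also $|x_j|\ge\sigma/2$, then (16) gives
$$|\langle u,\bar y\rangle|\ge(1-CL^{-5})\min\{|x_j|,R\}.$$
Apply (14) and take expectations. □

*Proof of Theorem 1* By Proposition 3, with probability $1-O(r^{-2})$ the list contains an $L^{-3}$-approximation of every atom, up to sign.

The list has at most $r^C$ members and is independent of the test signals. Each $\widehat F(u)$ is an average of $L^9m$ independent variables in $[0,mF_*]$, with mean at most $2F_*$. By Bernstein's inequality, outside a negligible event, $|\widehat F(u)-F(u)|\le L^{-4}F_*$ for the whole list.

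Proposition 4 now shows that $\max\widehat F=(1+O(L^{-4}))F_*$, and that all the $L^{-3}$-approximations are kept. If $u$ is farther than $1/L$ from every $\pm a_j$, then $\max_j|\langle u,a_j\rangle|\le1-\frac12L^{-2}$. In that case
$$\widehat F(u)\le\big(1-\tfrac12L^{-3}+CL^{-4}\big)F_*,$$
and $u$ is discarded.

Two surviving vectors have an inner product of absolute value $1-o(1)$ if they approximate the same atom, and $o(1)$ otherwise. So the last step returns exactly one vector for each atom. The running time is counted in Sect. 7.2. □

## 7 A Matching Lower Bound

Low-degree polynomials are a standard model for efficient statistical methods. They include, for example, a logarithmic number of power iterations on a moment matrix. A lower bound in this model is evidence of hardness, but it is not a proof against all polynomial-time algorithms.

To remove the ambiguities of sign and order, we reveal the other atoms and ask for $a_1a_1^T$. The estimate $0$ has squared Frobenius error $1$.

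**Theorem 2** *Let $D$ have independent uniform entries $\pm d^{-1/2}$. Let the coefficients be independent, with any common symmetric distribution of variance $v$, and let $g\sim\mathcal N(0,\omega^2I)$. Suppose that $\Delta\ge1$, that $(\Delta+1)^{14}\le K\le d$, and that*
$$n\le\frac1K\min\left\{n_*(\omega/K),\ \frac{d\omega^4}{v^2}\right\}.$$
*Let $Q$ be a matrix of polynomials of degree at most $\Delta$ in the entries of the $n$ signals. These polynomials may depend in any way on $a_2,\dots,a_r$ and on the coefficients of those atoms. Then*
$$E\|Q-a_1a_1^T\|_F^2\ge1-1/\Delta .$$

When signal and noise have equal energy, $\omega^2=vr/d$, and the second term in the minimum is exactly $r^2/d$.

We use the following result of Schramm and Wein (2022, Theorem 2.2).

**Lemma 4** *Let $\tau$ be a bounded random variable and $X$ a bounded random vector. Let $Z$ be a standard Gaussian vector independent of $(\tau,X)$. Every polynomial $P$ of degree at most $\Delta$ satisfies*
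$$E\big(P(X+Z)-\tau\big)^2\ge E\tau^2-\sum_{|\alpha|\le\Delta}\frac{\operatorname{cum}_\alpha^2}{\alpha!},$$
*where $\operatorname{cum}_\alpha$ is the joint cumulant of $\tau$ and $\alpha_i$ copies of each $X_i$.*

This form follows from the case where $\tau$ is a function of $X$, by appending a coordinate $\delta\tau$ to $X$ and letting $\delta\to0$.

*Proof of Theorem 2* The idea is to reveal every coefficient above the bottleneck, and to show that the remaining coefficients are of no use.

Scale so that $\omega=1$, and in this proof put $\sigma=1/K$. Let $\xi_k$ be the coefficient of $a_1$ in the $k$th signal. Choose $b_0\in[\sigma,\sigma d^{1/4}]$ with $n\Psi_\sigma(b_0)\le2/K$. By Markov's inequality, with probability at least $1-2/K$,
$$\sum_k\min\Big\{\frac{b_0^2\xi_k^2}{d\sigma^4},1\Big\}\mathbf 1\{|\xi_k|>b_0\}<1.\tag{17}$$
On this event no term reaches the cap $1$.

Put $b=\max\{b_0,1\}\le b_0/\sigma$ and $\mathcal E=\sum_k\xi_k^2\mathbf 1\{|\xi_k|>b\}$. When (17) holds,
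$$\frac{b^2\mathcal E}d\le\frac1K,\qquad\frac{nv^2}d\le\frac1K,\qquad\frac{b^4}d\le\frac1K.\tag{18}$$

Reveal the positions and values of all $\xi_k$ with $|\xi_k|>b$, along with the other atoms and their coefficients. Condition on revealed data for which (18) holds. The hidden $\xi_k$ are then independent and symmetric. They are bounded by $b$ and have variance at most $v$.

After subtracting the other atoms, we observe $X+Z$, where $X_{ik}=\epsilon_i\xi_k/\sqrt d$ and the $\epsilon_i$ are independent signs. We apply Lemma 4 with $\tau=\epsilon_1\epsilon_2$.

View $\alpha$ as a bipartite multigraph between rows $i$ and columns $k$. Let it have $t$ edges, of which $p$ meet revealed columns and $t'=t-p$ meet hidden ones. Let it touch $q$ hidden columns, and $\ell$ rows other than $1$ and $2$. If $\operatorname{cum}_\alpha\ne0$, two conditions hold.

First, by sign symmetry, rows $1$ and $2$ have odd degree, while all other rows and all hidden columns have even degree. Hence $t\ge2\ell+2$.

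Second, consider the graph on the touched rows and hidden columns, with the $t'$ hidden edges and one extra edge joining rows $1$ and $2$. This graph is connected. Otherwise the arguments of the cumulant would split into two independent families, because the revealed $\xi_k$ are constants. Hence $j=t'-\ell-q\ge0$.

Together these conditions give
$$t'-2q=2\ell+2j-t'\le p+2j,\qquad t\le2(p+q+j).\tag{19}$$

Expand the cumulant in moments, as a sum over the partitions of its $t+1$ arguments. The absolute values of the coefficients add up to at most $(t+1)^t$. In a nonzero term, the copies of each hidden $\xi_k$ are split into groups of even size. A hidden column of degree $\delta$ therefore contributes a factor of at most $vb^{\delta-2}$. Thus
$$\operatorname{cum}_\alpha^2\le(t+1)^{2t}\,d^{-t}\,v^{2q}\,b^{2(t'-2q)}\prod_{\text{revealed edges }(i,k)}\xi_k^2 .$$

Now sum over all $\alpha$ with given $t,p,q,\ell$. There are at most $d^\ell n^q$ choices of rows and hidden columns. Each hidden edge can then be placed in at most $t^2$ ways. Each revealed edge has at most $t$ choices of row, and summing over its column gives a factor $\mathcal E$. Since $\ell-t=-p-q-j$ and $b\ge1$, (18) and (19) bound the total by
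$$(t+1)^{4t}\left(\frac{b^2\mathcal E}d\right)^p\left(\frac{nv^2}d\right)^q\left(\frac{b^4}d\right)^j\le(\Delta+1)^{4t}K^{-t/2}.$$
For $2\le t\le\Delta$, there are at most $(t+1)^3\le(\Delta+1)^{2t}$ triples $(p,q,\ell)$. We conclude that
$$\sum_{|\alpha|\le\Delta}\operatorname{cum}_\alpha^2\le\sum_{t\ge2}(\Delta+1)^{-t}\le\frac1{2\Delta}.$$

The same bound applies to each of the $d(d-1)$ off-diagonal entries $\epsilon_i\epsilon_{i'}/d$ of $a_1a_1^T$. Averaging over the revealed data gives
$$E\|Q-a_1a_1^T\|_F^2\ge\Big(1-\frac2K\Big)\Big(1-\frac1d\Big)\Big(1-\frac1{2\Delta}\Big)\ge1-\frac1\Delta .\qquad\square$$

### 7.1 Comparison with Other Methods

The two theorems combine into a statement that does not mention $n_*$.

**Corollary 1** *Assume (M1)–(M3) with a symmetric coefficient distribution and large $d$, and let $n\le r^2/(L^{25}d)$. Suppose that, in the setting of Theorem 2 with $\omega=L^{35}\rho$, some estimator of degree at most $L$ achieves $E\|Q-a_1a_1^T\|_F^2<1-1/L$ from $n$ signals. Then Algorithm 2 nearly recovers all the atoms, in the sense of Theorem 1, from $L^{25}n$ signals of the original model.*

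*Proof* Take $K=L^{15}$. By (2), $Kn\le r^2/d\le d\omega^4/v^2$. Theorem 2 therefore forces $Kn>n_*(L^{20}\rho)$, and Theorem 1 applies. □

### 7.2 Computational Requirements

Each run of the growth procedure, together with the test of its outputs, costs $O(L^2nd)$ operations. There are at most $(2Rn)^{k_0}\log d$ runs, and $R\le r\le n$. The total cost is thus $n^{O(\kappa^2)}$.

The large exponent comes from the exhaustive search over the seeds. We have optimized neither this exponent nor the powers of $L$, and we do not claim that the procedure is practical in its present form.

## 8 Conclusion

Below $r^2/d$ signals, the cost of learning an overcomplete dictionary is governed by the worst bottleneck in (1). If the large coefficients carry enough energy at every height, clustering recovers all the atoms without alternating minimization. If they fall short at even one height, no low-degree method recovers a single atom from noisy data.

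Three questions remain open. Above $r^2/d$ signals, moment methods begin to compete with clustering, and a classification must account for both. Our lower bound uses the noise, so exactly noiseless data may behave differently. Finally, it would be useful to replace the search over seeds by a method of nearly quadratic cost.
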